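# Simplicial Cliques and the Goldberg–Seymour Bound for Claw-free Graphs of Stability Number at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Goldberg–Seymour theorem says that the matching polytope determines the chromatic index of a multigraph up to an error of one. For the stable set polytope of *claw-free graphs* the analogous statement is false in general. For the subclass of quasi-line graphs, King and Reed proved it with an error of order $\sqrt{\chi_f}$.

In this paper we prove that every connected claw-free graph with stability number at least four satisfies $\chi\le\max\{\omega+1,\lceil\chi_f\rceil\}$, also with integer vertex weights. The number four cannot be lowered. The proof reduces the statement to the Goldberg–Seymour theorem through the decomposition of Chudnovsky and Seymour. Its main new ingredient is an integer polymatroid that governs how colorings of a graph of stability number two extend over a simplicial clique.

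## 1 Introduction

A graph is *claw-free* if it has no induced $K_{1,3}$. Line graphs are claw-free, and much work has gone into carrying matching theory over to this larger class. On the polyhedral side, Edmonds' description of the matching polytope [6] was extended to the stable set polytope $STAB(G)$ of quasi-line graphs by Eisenbrand, Oriolo, Stauffer and Ventura [8]. Galluccio, Gentile and Ventura [10] treated claw-free graphs with stability number $\alpha(G)\ge4$ and no 1-join.

Such descriptions say when a vector is a *fractional* combination of $k$ stable sets. Coloring asks for an *integral* one. For $w\in\mathbb Z_{\ge0}^V$, let $G_w$ arise from $G$ by replacing each vertex $v$ by a clique of $w_v$ copies. The chromatic number $\chi(G_w)$ is the least $k$ such that $w$ is a sum of $k$ stable sets. The fractional chromatic number $\chi_f(G_w)$ is the least real $k$ with $w\in k\cdot STAB(G)$. For matchings the two are related by the conjecture of Goldberg and Seymour, now a theorem.

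**Theorem 1 (Chen, Jing and Zang [1]).** *Let $k$ be an integer. A loopless multigraph with maximum degree at most $k-1$ and fractional chromatic index at most $k$ is $k$-edge-colorable.*

Much less was known for claw-free graphs. Circular interval graphs satisfy $\chi=\lceil\chi_f\rceil$ [16], see also [11]. King and Reed [14] proved $\chi\le\chi_f+3\sqrt{\chi_f}$ for quasi-line graphs, and announced an asymptotic result for claw-free graphs with $\alpha\ge4$. Chudnovsky and Seymour [5] bounded $\chi$ by twice the clique number $\omega$ for connected claw-free graphs with $\alpha\ge3$.

### The Main Result

**Theorem 2.** *Let $G$ be a connected claw-free graph with $\alpha(G)\ge4$ and let $w\in\mathbb Z_{\ge0}^V$. Then*
$$\chi(G_w)\le\max\{\omega(G_w)+1,\ \lceil\chi_f(G_w)\rceil\}.$$

The line graph of the Petersen graph shows that the term $\omega+1$ is needed. The assumption on $\alpha$ is needed too. Take $t\ge2$ disjoint 5-cycles, properly colored with three colors, and add a triangle whose $i$-th vertex is joined to the $i$-th color class. The complement is connected and claw-free, and has $\alpha=3$, $\chi\ge3t$ and $\chi_f\le5t/2+1$. Adding an isolated vertex shows that connectivity cannot be dropped either.

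We decompose $G$ into strips and replace each strip by a small line graph, as Faenza, Oriolo and Stauffer [9] do for the stable set problem. As in [14], what matters about a strip is the number of colors that its two ends share. We show that the range of this number is the same for fractional and for ordinary colorings, so that the replacement loses nothing (Sections 2 and 5). Most strips are handled at once by an integrality theorem for simplicial cliques (Sections 3 and 4).

### Integer Decomposition

Theorem 2 has the following polyhedral reading. If $G$ is connected and claw-free with $\alpha(G)\ge4$ and $k$ is an integer, then every integer vector of $k\cdot STAB(G)$ is a sum of $k+1$ stable sets. It is a sum of $k$ stable sets if no clique inequality is tight at it.

In particular, $\chi(G)$ is $\lceil\chi_f(G)\rceil$ or $\lceil\chi_f(G)\rceil+1$. One can optimize over $STAB(G)$ in polynomial time, and hence compute $\chi_f(G)$ [18]. So the chromatic number of these graphs can be determined to within one in polynomial time. Determining it exactly is NP-hard, already for line graphs [13].

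## 2 From Line Graphs to Claw-free Graphs

Throughout, $k$ is an integer. A *fractional $k$-coloring* gives nonnegative weights of total $k$ to stable sets, called *classes*, so that each vertex is covered with weight exactly one. Classes may be empty. We use standard facts on matchings, total unimodularity and polymatroids as found in [18], and the following results.

**Theorem 3.** *The equality $\chi=\lceil\chi_f\rceil$ holds for circular interval graphs* [16], *for line graphs of multigraphs that become bipartite when one vertex is deleted* [7], *and for line graphs of multigraphs with at most eight vertices (see* [17]*).*

A clique $K$ is *simplicial* if, for each $v\in K$, the neighbors of $v$ outside $K$ form a clique. Call a graph *rooted* if each component has a nonempty simplicial clique.

**Lemma 1 (see [3]).** *If $G$ is claw-free and rooted, then so is every $G_w$.*

*Proof.* Copying vertices is harmless. So let $G$ be connected with a nonempty simplicial clique $K$, and let $F$ be a connected induced subgraph. If $F$ meets $K$, the intersection is simplicial in $F$. Otherwise take $v\in K$ with a neighbor in the component of $G-K$ containing $F$. As $G$ is claw-free, $N(v)\setminus K$ is simplicial in that component, and we use induction. □

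Disjoint cliques $X,X'$ form a *homogeneous pair* if every other vertex is complete or anticomplete to each of them. Let $\nu$ be the largest number of disjoint nonadjacent pairs in $X\cup X'$. The next observation underlies the reductions in [2, 15].

**Lemma 2.** *Change the edges between $X$ and $X'$ without changing $\nu$. Then every (fractional) $k$-coloring can be modified inside $X\cup X'$ to one of the new graph, with the same classes meeting $X$ and the same classes meeting $X'$.*

*Proof.* The classes meeting both cliques have total weight at most $\nu$. Serve them from $\nu$ disjoint nonadjacent pairs of the new graph, and distribute the rest of $X$ and $X'$ over the other classes. □

By König's theorem, $\nu$ is unchanged if between $X$ and $X'$ we keep only the edges of one maximum clique of $X\cup X'$. We call this *simplifying* the pair.

In a *circular (linear) interval graph* the vertices lie on a circle (line), and two are adjacent if they lie in a common member of a given family of intervals. In the *fuzzy* version [8] several vertices may share a point, and the adjacency between the cliques at the two endpoints of an interval is arbitrary. These cliques form disjoint homogeneous pairs. Simplifying them gives a circular (linear) interval graph: order the two cliques so that the vertices that keep their edges face each other. Hence fuzzy circular interval graphs satisfy $\chi=\lceil\chi_f\rceil$.

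A *strip* is a graph $S$ with one or two distinguished cliques, its *ends*. Let $S^+$ arise by adding, for each end, a new vertex adjacent exactly to that end. We require $S^+$ to be claw-free. A *spot* is a single vertex that forms both ends. In all other strips the ends are disjoint, and hence simplicial.

A *composition* of strips assigns a *hub* to each end, different ones to the two ends of a strip, and turns the union of the ends at each hub into a clique.

An *XX-strip* is obtained from a multigraph on $\{s,t,u_1,u_2,w_1,w_2\}$ whose edges are copies of $su_i$, $tw_j$, $u_iw_j$, $u_1u_2$ and $w_1w_2$. Take its line graph and add arbitrary adjacencies between copies of $u_1u_2$ and copies of $w_1w_2$. The ends are the stars at $s$ and $t$.

**Theorem 4 (Chudnovsky and Seymour [4, 7.2]).** *A connected claw-free graph with $\alpha\ge4$ is a fuzzy circular interval graph or a composition of strips of the following kinds:*

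1. *spots;*
2. *fuzzy circular interval graphs with one end;*
3. *fuzzy linear interval graphs whose two ends consist of the vertices at the first few and at the last few points;*
4. *XX-strips;*
5. *strips with $\alpha(S^+)\le3$.*

In the notation of [4], kinds 2, 3 and 4 come from $\mathcal Z_6$, $\mathcal Z_1$ and the two-ended members of $\mathcal Z_5$. The remaining stripes are of kind 5; see also [12].

The *overlap* of a (fractional) coloring of a strip with ends $A,B$ is the weight of the classes meeting both. A strip with two disjoint ends is *roundable* if, whenever it has a fractional $k$-coloring with overlap $y$, it has $k$-colorings with overlaps $\lfloor y\rfloor$ and $\lceil y\rceil$.

**Theorem 5.** *Let $G$ be a composition of spots, roundable strips and $k$-colorable strips with one end. If $\chi_f(G)\le k$ and $\omega(G)\le k-1$, then $\chi(G)\le k$.*

*Proof.* We build a multigraph $M$ on the hubs and some new vertices. A spot becomes an edge. A strip with one end $A$ becomes $|A|$ edges from its hub to a new vertex.

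Consider a roundable strip with ends of sizes $a,b$ at hubs $s,t$. The overlaps of its fractional $k$-colorings fill an interval $[l,u]$. Here $l,u$ are integers, every integer between them is the overlap of a $k$-coloring, and
$$\max\{0,a+b-k\}\le l\le u\le\min\{a,b\}.$$
Take new vertices $p,q$, and take $l$ copies of $st$, $a-l$ of $sp$, $b-u$ of $pt$ and $u-l$ of $qt$. Every edge coloring of this gadget has overlap in $[l,u]$. Every $y\in[l,u]$ is attained fractionally with $k$ colors, by pairing weight $y-l$ of $sp$ with $qt$.

The overlap determines how much weight meets both ends, only the first, only the second, or neither. Hence a fractional $k$-coloring of $G$ yields a fractional $k$-edge-coloring of $M$. Likewise a $k$-edge-coloring of $M$ yields a $k$-coloring of $G$, after permuting the colors within each strip.

A vertex $p$ has degree $a+b-l-u\le k-u$, and all other degrees are at most $k-1$. If $p$ has degree $k$, then $u=0$ and $a+b=k$, so every class of the fractional edge coloring covers $p$. Thus $st$ is not an edge, and no class covers both $s$ and $t$ by edges avoiding $p$. Delete $p$ and identify $s$ with $t$. The result is fractionally $k$-edge-colorable, and the new vertex has degree at most $k-2$. A $k$-edge-coloring of it extends to $M$: give $sp$ a set of $a$ colors that contains those at $t$ and avoids those at $s$, and give $pt$ the others.

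No second vertex of degree $k$ had the neighbors $s,t$, as their degrees sum to less than $2k$. So we can repeat this step until Theorem 1 applies. □

For interval strips we slice the colors into two groups and use total unimodularity, in the spirit of [8, 11].

**Lemma 3.** *Strips of kind 3 are roundable.*

*Proof.* By Lemma 2 we may assume that $S$ is a linear interval graph. Given a fractional $k$-coloring with overlap $y$, let $x_v$ be the weight of the classes that contain $v$ and meet $A$. Then $0\le x\le1$, $x=1$ on $A$, $x(B)=y$, and
$$|C|-(k-|A|)\le x(C)\le|A|$$
for every maximal clique $C$. These cliques and $B$ are intervals, so the system is totally unimodular. It therefore has $0/1$ solutions with $x(B)=\lfloor y\rfloor$ and with $x(B)=\lceil y\rceil$. As $S$ is perfect, we can color $\{x=1\}$ with $|A|$ colors and $\{x=0\}$ with the other $k-|A|$. The overlap is $x(B)$. □

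## 3 Simplicial Cliques and Polymatroids

Let $R$ be a graph with $\chi_f(R)\le k$ and let $\mathcal C$ be a family of cliques. A fractional $k$-coloring $c$ *realizes* $y\in\mathbb R_{\ge0}^{\mathcal C}$ if it has disjoint portions of weights $y_C$, $C\in\mathcal C$, such that the classes in the portion for $C$ miss $C$. Equivalently, $c$ extends to a new clique that has weight $y_C$ on a vertex with neighborhood $C$ in $R$. Let $Y$ be the polytope of vectors realized by some $c$.

For $X\subseteq\mathcal C$, let $f_c(X)$ be the weight of the classes that miss at least one member of $X$, and put $f(X)=\max_c f_c(X)$. Each $f_c$ is submodular. By Hall's theorem, $c$ realizes $y$ if and only if $y(X)\le f_c(X)$ for all $X$. If $c$ is an ordinary coloring and $y$ is integral, the portions can be taken to consist of whole classes.

Call $(R,\mathcal C,k)$ *regular* if $Y$ is an integer polymatroid and every integer point of $Y$ is realized by an ordinary $k$-coloring. This holds, for instance, if one ordinary coloring attains $f(X)$ for all $X$.

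**Lemma 4.** *Suppose that for every chain of subsets of $\mathcal C$ some ordinary $k$-coloring attains $f(X)$ for all $X$ in the chain. Then $Y$ is an integer polymatroid.*

*Proof.* The function $f$ is integral. Using the chain $X\cap X'\subseteq X\cup X'$ we see that it is submodular. A vertex of its polymatroid is the greedy vector of some chain. It is then a greedy vector of some $f_c$, and so lies in $Y$. Finally, $Y$ is convex and contained in this polymatroid. □

**Lemma 5.** *Let $G$ have $\alpha(G)\le2$ and a nonempty simplicial clique $K$. Let $x\in k\cdot STAB(G)$ be $1$ everywhere, except possibly at one vertex $v$, where $x_v>0$ and $N(v)$ is covered by two cliques. Then $\chi(G)\le k$.*

*Proof.* By the Tutte–Berge formula, $\chi(G)=\sum(|U_i|+1)/2$ for some pairwise complete sets $U_i$, each factor-critical in the complement. A set $U_i$ with more than one vertex is not covered by two cliques. The graph $G-K$ is covered by two cliques, namely the neighbors and the non-neighbors of a vertex of $K$. So such a $U_i$ contains a vertex of $K$, and all other $U_j$ lie in the neighborhood of this vertex and are singletons.

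Let $Q$ be the union of the singletons. If there is no larger set, then $k\ge x(Q)>\chi(G)-1$. If there is one, say $U$, then $v\notin Q$ and $2k\ge2x(Q)+x(U)>2\chi(G)-2$. □

**Lemma 6.** *Let $\alpha(R)\le2$ and $\chi(R)\le k$, and let $C_1$, $C_2$ and $R-(C_1\cup C_2)$ be cliques. Then an ordinary $k$-coloring attains $f(X)$ for all $X\subseteq\{C_1,C_2\}$.*

*Proof.* Only $X=\{C_1,C_2\}$ matters. Let $H$ be the complement of $R$, and let $F$ be the set of its edges inside $C_1\cup C_2$. Then $f_c(X)$ is $k-|C_1\cap C_2|$ minus the weight of the classes in $F$.

The graph $H-F$ is bipartite with one side $C_1\cup C_2$. Let $m_0$ be its matching number and put $m=\max\{0,|R|-k\}$. Every fractional $k$-coloring has weight at least $m-m_0$ on $F$.

Among the matchings of size $m$ in $H$, take $N$ with the fewest edges in $F$. Suppose that $N$ meets $F$ and that $N\setminus F$ can be augmented in $H-F$. The augmentation covers just one more vertex of $C_1\cup C_2$. So we can perform it and drop one edge of $F$, a contradiction. Hence $|N\cap F|=\max\{0,m-m_0\}$. □

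**Lemma 7.** *Let $R$ be the line graph of a multigraph $M$ that is bipartite or has at most seven vertices, and let $\mathcal C$ consist of stars of $M$. Then $(R,\mathcal C,k)$ is regular.*

*Proof.* Join a new vertex to each $v\in V(M)$ by $y_v$ edges. Theorem 3 shows that the integer points of $Y$ are realized. Put $g(U)=k|U|/2-|E(M[U])|$. This function is submodular, and $g(U)\ge k/2$ for odd $|U|$. By Edmonds' theorem [6], $Y$ is given by
$$0\le y_v\le k-\deg v,\qquad y(V(M))\le k,\qquad y(U)\le g(U)\quad(|U|\text{ even}).$$
It suffices to show that, for each $a\ge0$, every maximal $y\in Y$ with $y\le a$ has the largest possible sum, and that this sum is an integer if $a$ is integral. We may assume $y(V(M))<k$.

Let $U,U'$ be tight even sets and $I=U\cap U'$. If $|I|$ is odd, then
$$y(U)+y(U')\ge g(U\setminus U')+g(U'\setminus U)+\sum_{v\in I}(k-\deg v)\ge k+y(I),$$
which contradicts $y(U\cup U')<k$. So $|I|$ is even, and $U\cup U'$ is tight by submodularity. Thus the tight even sets are contained in a single one, possibly empty. Outside it, $y_v=\min\{a_v,k-\deg v\}$. Both claims follow. □

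## 4 The Polymatroid for the Case $\alpha=2$

Let $\alpha(R)=2$, and suppose that the complement $H$ of $R$ is connected. In this section, edges and adjacency refer to $H$, which is triangle-free. A simplicial clique of $R$ is a stable set $C$ of $H$ with the following property:

> every edge disjoint from $C$ *dominates* $C$, that is, each vertex of $C$ is adjacent to one of its ends.

*Twins* are vertices with the same neighborhood. A *type* is a simplicial clique of $R$, possibly empty, that is a union of twin classes. Let $\mathcal C$ be the set of all types.

**Theorem 6.** *Suppose that $R$ has a nonempty simplicial clique and that $\chi_f(R)\le k$.*

1. *A simplicial clique $C$ that is not a type splits exactly one twin class $Z$. The sets $C\setminus Z$ and $C\cup Z$ are types, and they depend only on $Z$.*
2. *$(R,\mathcal C,k)$ is regular.*

By Lemma 2, we may modify a homogeneous pair of $R$ when proving part 2, provided that each type contains all or none of each of its two cliques.

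### The Non-bipartite Case

Let $\Gamma$ be a shortest odd cycle of $H$ and let $C$ be a nonempty simplicial clique. Then $C$ meets $\Gamma$, since no vertex is adjacent to exactly one end of every edge of $\Gamma$. A vertex of $C\cap\Gamma$ is dominated by at most two edges of $\Gamma$ that avoid it. The number of edges of $\Gamma$ disjoint from $C$ is odd, and hence is one. This edge dominates $C\cap\Gamma$. It follows that $\Gamma=c_0\dots c_4$ has length five and that $C\cap\Gamma=\{c_{j-1},c_{j+1}\}$ for some $j\in\mathbb Z_5$.

Give a vertex the *label* $\{i-1,i+1\}$ if its neighbors on $\Gamma$ are $c_{i-1}$ and $c_{i+1}$. Give it the label $\{i+2,i+3\}$ if its only neighbor on $\Gamma$ is $c_i$. Vertices with no neighbor on $\Gamma$ are unlabeled. A labeled vertex is adjacent to exactly those vertices of $\Gamma$ whose labels are disjoint from its own.

Each vertex of $C$ is adjacent to $c_{j+2}$ or $c_{j-2}$, and to neither of $c_{j\pm1}$. Conversely, such a vertex $r$ lies in $C$: if $r$ is adjacent to $c_{j+2}$, say, then the edge $rc_{j+2}$ does not dominate $c_{j-1}$. So $C$ is the set $C_j$ of vertices whose label contains $j$. In particular, $C$ is a type. Let $J$ be the set of all $j$ for which $C_j$ is a type.

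**$|J|\le2$.** By Lemma 5, $R$ is $k$-colorable, which settles $|J|=1$. For $|J|=2$ we can apply Lemma 6 once we know that every edge meets a type. By symmetry there are two cases.

If $J=\{0,1\}$, an edge missing both types dominates the path $c_4c_0c_1c_2$. One of its ends is then adjacent to $c_4$ and $c_1$, and so lies in $C_1$, a contradiction. If $J=\{0,2\}$, such an edge dominates $c_1,c_3,c_4$. Each labeled end is adjacent to $c_1$, so only one end is labeled. That end is adjacent to both $c_3$ and $c_4$, which is impossible.

**$|J|\ge3$.** We show that, up to a modification, all vertices are labeled, and two are adjacent exactly when their labels are disjoint. Then $R$ is the line graph of a multigraph on $\mathbb Z_5$, and Lemma 7 applies, with an isolated vertex for the empty type. There are three ways in which this rule might fail.

*Nonadjacent vertices $r,r'$ with disjoint labels.* Let $e$ be the element in neither label. Suppose that $r'$ has label $\{e+2,d\}$. The vertex of $\Gamma$ labeled $\{e,e+2\}$ forms with $r$ an edge that misses $C_d$ and does not dominate $r'$. So $d\notin J$. In the same way, the element paired with $e-2$ is not in $J$. Hence one of the following holds:

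- (A) $\mathbb Z_5\setminus J=\{e+2,e-2\}$, and the labels are this set and $\{e-1,e+1\}$;
- (B) $\mathbb Z_5\setminus J=\{e-1,e+1\}$, and the labels meet $J$ in $\{e+2\}$ and $\{e-2\}$.

*Adjacent vertices whose labels share an element $x$.* Then $x\notin J$, and the two vertices have no common neighbor on $\Gamma$. So the labels are distinct, and the two elements outside them are consecutive. One of these, say $e$, is in $J$. Our edge dominates $C_e\cap\Gamma$, which forces $x=e\pm1$. The other element is then not consecutive to $x$, and so by the same argument is not in $J$. This is (B) again.

*An unlabeled vertex.* Let $r$ be a neighbor of it. For each $e\in J$ outside the label of $r$, the vertex $r$ must be adjacent to both $c_{e\pm1}$. So $r$ has label $\{e-1,e+1\}$, and $J$ is as in (A).

Suppose that $J$ is as in (A). Let $V_0$ be the set of vertices in no type, and $V_1$ the set of vertices labeled $\{e-1,e+1\}$.

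Assume first that some vertex $w$ has label $\{e,e+1\}$; the label $\{e,e-1\}$ is symmetric. An edge at an unlabeled vertex would miss $C_e$ without dominating $w$, so all vertices are labeled. The edges from $w$ to $V_0$ miss $C_{e-1}$, so $V_0$ is complete to $V_1$, and the rule holds.

If there is no such $w$, then $(V_0,V_1)$ is a homogeneous pair and $V_0$ has no neighbor outside $V_1$. With $\nu$ as in Lemma 2, make $\nu$ vertices of $V_0$ complete to $V_1$, label them $\{e+2,e-2\}$, and make the others isolated. Each isolated vertex takes a class by itself, and this class misses all types. Its effect on $Y$ is to add the simplex $\{y\ge0: y(\mathcal C)\le1\}$. This preserves regularity, because a sum of integer polymatroids is an integer polymatroid whose integer points decompose.

Suppose that $J$ is as in (B), and write $\mathbb Z_5\setminus J=\{x,x'\}$. Let $V_\pm$ be the set of vertices whose label meets $J$ in $\{e\pm2\}$.

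Assume first that some vertex $w$ has label $\{e,x\}$; the label $\{e,x'\}$ is symmetric. Take $r\in V_+$ and $r'\in V_-$. If both labels contain $x'$, then $w$ is a common neighbor. If both contain $x$, an edge $rr'$ would not dominate $w$. If exactly one contains $x'$, the edge from that vertex to $w$ dominates the other, so $r$ and $r'$ are adjacent. Thus the rule holds.

If there is no such $w$, then $(V_+,V_-)$ is a homogeneous pair. Relabel $V_+$ by $\{e+2,x\}$, $\nu$ vertices of $V_-$ by $\{e-2,x'\}$ and the rest of $V_-$ by $\{e-2,x\}$, and impose the rule.

This proves Theorem 6 for non-bipartite $H$.

### The Bipartite Case

Let $P,Q$ be the sides of $H$. A set $C\subseteq P$ is simplicial if and only if $N(p')\subseteq N(p)$ for all $p\in C$ and $p'\in P\setminus C$. So the types inside $P$ form a chain. If $C$ splits a twin class $Z$, then $C\setminus Z$ consists of the vertices whose neighborhood strictly contains that of $Z$. This gives part 1 of Theorem 6 for such $C$.

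Call a simplicial clique $C$ *mixed* if it meets both sides. As $H$ is connected, $H-C$ then has an edge. Put $Q_1=C\cap Q$ and $P_3=C\cap P$. Let $P_2,Q_2$ be the non-isolated vertices of $H-C$ on the two sides, and $P_1,Q_3$ the isolated ones. Edges run only between consecutive sets in
$$P_1,\ Q_1,\ P_2,\ Q_2,\ P_3,\ Q_3.\tag{1}$$
Moreover $Q_1$ is complete to $P_2$, and $Q_2$ is complete to $P_3$. In particular $C$ is a type, and part 1 is proved.

Let $Z$ now denote the set of vertices of $P$ that are complete to $Q$. A *leg* is a type $E\cup(Q\setminus M)$ with $E\subseteq P$ and $M\subseteq Q$, of one of three forms:

- $E\cup M$ is a complete bipartite component of $H-Z$ with $E,M\neq\emptyset$;
- $E=\emptyset$ and $M$ is the set of isolated vertices of $H-Z$;
- $E=M=\emptyset$.

**Lemma 8.** *Possibly after exchanging $P$ and $Q$, one of the following holds.*

- (a) *No type is mixed.*
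- (b) *Every type other than $\emptyset,P,Q$ is either the set of vertices of one side that are complete to the other, or a mixed type $C$ with $C\cap P$ complete to $Q\setminus C$ and $C\cap Q$ complete to $P\setminus C$.*
- (c) *Every type other than $\emptyset,P,Z$ is a leg.*
- (d) *There is exactly one mixed type. The other types are $\emptyset,P,Q$ and, only if $Q_3=\emptyset$, the set $Z$.*

*Proof.* Fix a mixed type $C$ with partition (1), and let $C'$ be a nonempty type.

Suppose that $C'$ misses $P_2\cup Q_2$. An edge between these sets dominates $C'$, so $C'\subseteq C$. If $C'$ meets $Q_1$, no edge between $Q_2$ and $P_3$ dominates it, so $P_3\subseteq C'$. By symmetry, $C'=C$.

Otherwise we may assume by symmetry that $C'$ meets $Q_2$, and so misses $P_3$. There are three cases.

*$C'$ meets $Q_1$.* No edge at $P_3$ dominates $C'$, so $Q_2\cup Q_3\subseteq C'$. Unless $C'=Q$, the set $M=Q_1\setminus C'$ is nonempty. The edges between $M$ and $P_2$ show that $Q_3=\emptyset$, that $P_2$ is complete to $Q_2$, and that $E=C'\cap P_1$ is complete to $M$. No edge joins $M$ to $P_1\setminus E$, since it would not dominate $Q_2$. So $Z=P_2$ and $C'$ is a leg.

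*$C'$ meets $P_2$.* Edges at $P_1$ do not dominate $C'\cap Q_2$, so $P_1\subseteq C'$. Likewise $Q_3\subseteq C'$. The set $P_2\setminus C'$ is nonempty, since it contains a neighbor of each vertex of $C'\cap Q_2$. Its edges to $Q_1$ show that $Q_3=\emptyset$ and that it is complete to $C'\cap Q_2$. By symmetry, $P_1=\emptyset$ and $C'$ is a mixed type as in (b).

*$C'$ meets neither.* The edges between $Q_1$ and $P_2$ show that $C'\subseteq P_1\cup Q_2$, that $C'\cap Q_2$ is complete to $P_2$, and that $C'\cap P_1$ is complete to $Q_1$. As before, $P_1\subseteq C'$. If $P_1=\emptyset$, then $C'$ is the twin class of the vertices complete to $P$. Otherwise no edge at $P_3$ dominates $C'$, so $Q_3=\emptyset$ and $Q_2\subseteq C'$. Then $P_2$ is complete to $Q_2$ and $C'$ is a leg.

If $P_1=Q_3=\emptyset$, these cases and their mirror images give (b); the only leg other than $Q$ and $C$ that can occur is then $Q_2$, which is complete to $P$. Otherwise we may assume $P_1\ne\emptyset$. We obtain (c) if $Q_3=\emptyset$ and $P_2$ is complete to $Q_2$, and (d) if not. □

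Replacing a class $\{p,q\}$ and an empty class by $\{p\}$ and $\{q\}$ does not decrease any $f_c(X)$. If $|R|\le k$, coloring all vertices differently is therefore optimal for every $X$. So let $m=|R|-k>0$. We need only consider colorings without empty classes, that is, fractional matchings of size $m$ in $H$. These are convex combinations of matchings of size $m$.

In cases (a), (c) and (d) we check the chain condition of Lemma 4, and then that integer points of $Y$ are realized.

**Case (a).** For a type $C$, let $L(C)$ be its complement in its own side, with $L(\emptyset)=P$. Put $L(X)=\bigcup_{C\in X}L(C)$. Let $\rho$ be the rank function of the matching matroid of $H$, whose independent sets are the vertex sets covered by some matching. Then
$$f(X)\le k-m+\min\{m,\rho(L(X))\}.$$
If all members of $X$ belong to one side, $f_c(X)$ does not depend on $c$. Otherwise $f_c(X)$ is $k-m$ plus the number of matching edges meeting $L(X)$.

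Let $W$ be independent with $|W|\le m$. At most $m$ edges cover $W$, and by augmenting we get a matching of size $m$ that covers $W$. Let $h(v)$ be the number of types containing $v$. Among the matchings with the same vertex set, take one minimizing $\sum h(p)h(q)$ over its edges $pq$.

Let $X$ have members on both sides. If our matching had an edge $pq$ outside $L(X)$ and an edge $p'q'$ inside, then $pq'$ and $p'q$ would be edges, with a smaller sum. So either every matching edge meets $L(X)$, or none has both ends in it. In both cases
$$f_c(X)\ge k-m+|W\cap L(X)|.$$

For a chain, choose $W$ greedily in the matroid truncated to rank $m$. For an integer $y\in Y$, take $y_C$ copies of each set $L(C)$. By the defect form of Rado's theorem, all but at most $k-m$ of them have distinct representatives forming an independent set $W$. As $y(\mathcal C)\le k$, we can take $|W|\le m$. Then $y(X)\le f_c(X)$ for all $X$.

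**Case (b).** Let $P^\circ\subseteq P$ and $Q^\circ\subseteq Q$ consist of the vertices lying in no types other than $P$ and $Q$. They form a homogeneous pair, which we simplify. Now $R$ is the line graph of a bipartite multigraph with two vertices on one side, whose stars are $P$ and $Q$, and all types are stars. Lemma 7 applies.

**Case (c).** We may assume $Z\neq\emptyset$. Let $M(X)$ be the union of the sets $M$ of the legs in $X$. The value $f_c(X)$ is constant if $\emptyset\in X$, if $|X|=1$, or if $X$ contains no leg. Otherwise, maximizing it means the following:

- (i) if $P,Z\notin X$, minimize the number of edges at $M(X)$ that avoid $Z$;
- (ii) if $P\in X$, $Z\notin X$ and $|X|\ge3$, maximize the number of edges between $Z$ and $M(X)$;
- (iii) if $P\in X$, $Z\notin X$ and $|X|=2$, maximize the number of edges at $M(X)$;
- (iv) if $Z\in X$, minimize the number of edges between $Z$ and $Q\setminus M(X)$.

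Take a maximal chain. It cannot have members of both kinds (i) and (iii). Let $B=M(X)$ for its first member $X$ containing $Z$.

Fix a maximum matching $N$ of $H-Z$, and call the vertices of $Q$ that it misses *exposed*. Order $Q$ so that the sets $M(X)$ are initial segments and, within each leg's set $M$, exposed vertices come first. Build a matching as follows.

1. Match the first $\max\{0,m-|N|\}$ exposed vertices to $Z$.
2. While there are fewer than $m$ edges and $Z$ is not used up, match the first uncovered vertex of $B$, if any, to $Z$.
3. Complete to $m$ edges using edges of $N$. Take the earliest available vertices of $Q$ if the chain has a member of kind (iii), and the latest otherwise.

Step 1 is possible because a matching of size $m$ exists. Step 3 is possible because each edge of step 2 makes at most one edge of $N$ unavailable.

Let $X$ belong to the chain. In any matching of size $m$, the number of edges between $Z$ and $Q\setminus M(X)$ is at least $m-|N|$ minus the number of exposed vertices in $M(X)$. Step 1 attains this bound, or uses no such edge. This gives (iv).

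In (i)–(iii) we have $M(X)\subseteq B$, and there is nothing to prove if all of $M(X)$ is matched to $Z$. Otherwise all edges of step 2 are at $M(X)$, and we use $\min\{m,|Z|\}$ edges at $Z$. This gives (ii). If moreover step 3 uses an edge at $M(X)$ in case (i), then it uses all edges of $N$ outside $M(X)$, and $Z$ is used up. This gives (i).

For (iii), suppose that $M=M(X)$ has an uncovered vertex and that some edge avoids $M$. That edge does not come from step 2. Nor does it come from step 1, for then all exposed vertices of $M$ and all non-exposed vertices of $Q$ would be covered. So it comes from step 3. Hence all edges of $N$ at $M$ have been dealt with, the uncovered vertex is exposed, and all of $Z$ is matched to exposed vertices of $M$. No matching has more edges at $M$.

Now let $y\in Y$ be integral. Add to $R$ a clique $K$ having, for each type $C$, a set $K_C$ of $y_C$ vertices whose neighborhood in $R$ is $C$. We must $k$-color this graph. The vertices of $K_\emptyset$ can be colored last.

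Delete $K_\emptyset$, $K_Z$ and $Z$. The remaining graph $R'$ has $\alpha(R')\le2$, because every edge of $H-Z$ meets $P$ and every leg. It is $k$-colorable by Lemma 5, as $K\cap R'$, or $Q$ if this set is empty, is a simplicial clique. The clique $Z\cup K_Z$ has two kinds of neighborhoods in $R'$, namely $C_1=(P\setminus Z)\cup K_P$ and $C_2=K\cap R'$. The rest of $R'$ is the clique $Q$. By Lemma 6, some $k$-coloring of $R'$ extends to $Z\cup K_Z$.

**Case (d).** Let $C$ be the mixed type, and let $\nu_i$ be the matching number of $H[P_i\cup Q_i]$. Note that $Z\subseteq P_2$, and that $Z=\emptyset$ if $Q_3\neq\emptyset$. For a matching of size $m$, let

- $n_1$, $n_3$ and $n_Z$ count its edges at $Q_1$, at $P_3$ and at $Z$;
- $n_2=m-n_1-n_3$ count its edges between $P_2$ and $Q_2$;
- $n'$ count its edges between $Z$ and $Q_1$.

Up to additive constants, the nonconstant values of $-f_c(X)$ are as follows.

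| $X$ | $\{C,P\}$ | $\{C,Q\}$ | $\{C,P,Q\}$ | $\{Z,Q\}$, $\{Z,P,Q\}$ | $X\supseteq\{Z,C\}$, $\emptyset\notin X$ |
|---|---|---|---|---|---|
| value | $n_1$ | $n_3$ | $-n_2$ | $n_Z$ | $n'$ |

Nonnegative integers $n_1,n_2,n_3$ with sum $m$ occur if and only if
$$n_2\le\nu_2,\qquad n_1\le\min\{|Q_1|,\nu_1+|P_2|-n_2\},\qquad n_3\le\min\{|P_3|,\nu_3+|Q_2|-n_2\}.$$
So the least value of $n_1$ and the greatest value of $n_2$ occur together. The same holds for $n_3$ and $n_2$.

It remains to minimize $n'$ without increasing $n_1$, $n_3$ or $n_Z$. Let $zq$ be a matching edge with $z\in Z$ and $q\in Q_1$. Each of the following moves lowers $n'$.

- If $p\in P_2\setminus Z$ is uncovered, replace $zq$ by $pq$.
- If $p\in P_2\setminus Z$ is matched to $q'\in Q_2$, replace the two edges by $pq$ and $zq'$.
- If $q'\in Q_2$ is uncovered, replace $zq$ by $zq'$.
- If fewer than $\nu_1$ edges are at $P_1$, augment these edges and drop $zq$. If this displaces another vertex of $P_2$, match that vertex to $q$.

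When no move applies, $n'=0$ or $n'=m-|Q_2|-|P_2\setminus Z|-\nu_1$. The latter number is a lower bound for every matching. This proves the chain condition.

For integer $y\in Y$, use seven variables, counting the edges of the kinds
$$P_1Q_1,\quad (P_2\setminus Z)Q_1,\quad ZQ_1,\quad (P_2\setminus Z)Q_2,\quad ZQ_2,\quad P_3Q_2,\quad P_3Q_3.$$
The first, fourth and seventh kinds lie in disjoint subgraphs and are bounded by their matching numbers. The other kinds join sets that are complete to each other.

Apart from bounds on single variables, the conditions for a matching of size $m$ that realizes $y$ are integer bounds on two laminar families of sums. The first consists of the edges at $P_2\setminus Z$, at $Z$ and at $P_3$. The second consists of the edges at $Q_1$, those between $P_2$ and $Q_2$, those at $Q_2$, and all edges. This system is totally unimodular and has a fractional solution, so it has an integer one.

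The proof of Theorem 6 is complete. □

## 5 Rounding the Remaining Strips

We return to ordinary adjacency.

**Theorem 7.** *Let $G$ be a rooted claw-free graph with a simplicial clique $K$ such that $\alpha(G-K)\le2$. Let $x\in k\cdot STAB(G)$ be $1$ everywhere, except possibly at one vertex of $K$, where it is positive. Then $\chi(G)\le k$. In particular, $\chi(G)=\lceil\chi_f(G)\rceil$.*

*Proof.* Since $x(K)>|K|-1$, we have $|K|\le k$. So vertices of $K$ with no neighbor outside $K$ can be colored last, and we delete them. By Lemmas 1 and 5 we may assume that the remaining graph has a stable set of size three.

For $v\in K$, the set $N_v=N(v)\setminus K$ is simplicial in $G-K$. Let $H$ be the complement of $G-K$. Some edge of $H$ misses some $N_v\neq\emptyset$. This edge dominates $N_v$, so $N_v$ lies in its component $R$ of $H$. No other component has an edge, since such an edge would not dominate $N_v$.

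Let $D$ be the set of isolated vertices of $H$. Each takes a class that contains no other vertex of $G-K$. By Theorem 6, $(G[R],\mathcal C,k-|D|)$ is regular. Let $Y$ be its polymatroid.

Build a network in which each $v\in K$ supplies one unit and the sinks are $D\cup\mathcal C$. There is an arc from $v$ to each $d\in D\setminus N_v$. If $C=N_v\cap R$ is a type, there is an arc from $v$ to $C$. Otherwise $C$ splits a twin class $Z$. In that case there is an arc from $v$ to the type $C\cup Z$, and there are paths from $v$ to the type $C\setminus Z$ through nodes $z\in Z\setminus C$. Each node $z$ has capacity one.

Write $x$ as a combination of stable sets of total weight $k$. Route the weight of each set containing $v$ to its vertex in $D$ if it has one, through its vertex in $Z$ if it has one, and along the direct arc otherwise. This flow has value $x(K)>|K|-1$, and the amounts it delivers lie in $[0,1]^D\times Y$.

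The vectors that the network can deliver form an integer polymatroid. By the polymatroid intersection theorem, some integer flow of value $|K|$ delivers a vector $(y^D,y)\in[0,1]^D\times Y$.

Color $G[R]$ with $k-|D|$ colors so as to realize $y$, and give the vertices of $D$ new colors. Each $v\in K$ joins the vertex of $D$ to which it is routed, or a class set aside for the type to which it is routed. If $v$ is routed through $z\in Z$ and its class meets $Z$, permute the twins in $Z$ so that this class contains $z$. This can be done for all such $v$ at once, because they use different nodes $z$. It does not affect the other vertices of $K$. □

Let a strip have disjoint ends $A,B$ of sizes $a,b$. To *close it at* $y$, add three mutually complete cliques:

- $W$, of size $k-a-b+y$, complete to $A\cup B$;
- $A'$, of size $b-y$, complete to $A$;
- $B'$, of size $a-y$, complete to $B$.

The cliques $A\cup W\cup A'$ and $B\cup W\cup B'$ are simplicial and have size $k$. So every color missing on $W$ appears on $A$ or on $B$. Consequently, the (fractional) $k$-colorings of the strip that extend to the closed graph are exactly those with overlap $y$.

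**Lemma 9.** *A rooted strip with two disjoint ends and $\alpha(S^+)\le3$ is roundable.*

*Proof.* Let $[l,u]$ be the range of overlaps of its fractional $k$-colorings. We apply Theorem 7 to three rooted claw-free graphs. In each, deleting $K$ leaves a graph obtained by copying vertices of $S^+-N[z]$, where $z$ is one of the two added vertices of $S^+$. Such a graph has stability number at most two.

First add a clique $W$ complete to $A\cup B$, and take $K=A\cup W$. Weight $k-a-b+u$ on $W$ is fractionally feasible, so $|W|=\lceil k-a-b+u\rceil$ is feasible. This forces an overlap of at least $\lceil u\rceil$. Hence $u$ is an integer.

Next add a clique $A'$ of size $k-a$ complete to $A$, and a clique $B'$ complete to $A'\cup B$. Take $K=B\cup B'$. Weight $a-l$ on $B'$ is fractionally feasible, so $|B'|=\lceil a-l\rceil$ is feasible. The colors of $B'$ appear on $A$ and not on $B$, so the overlap is at most $\lfloor l\rfloor$. Hence $l$ is an integer.

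Finally, for an integer $y\in[l,u]$, close the strip at $y$ and take $K=A\cup W\cup A'$. □

**Lemma 10.** *XX-strips are roundable.*

*Proof.* Let $a_i,b_j,m_{ij},e,e'$ be the multiplicities of $su_i$, $tw_j$, $u_iw_j$, $u_1u_2$, $w_1w_2$. Let $a,b,m$ be the totals of the first three families, and let $m_{i\cdot}$ and $m_{\cdot j}$ be the row and column sums. Let $\nu\le\min\{e,e'\}$ belong to the homogeneous pair formed by the copies of $u_1u_2$ and of $w_1w_2$.

Call a class *plain* if it avoids this pair. Any other class is a single vertex or a pair of the form $\{u_1u_2,w_1w_2\}$, $\{u_1u_2,tw_j\}$ or $\{w_1w_2,su_i\}$.

Take a fractional $k$-coloring with overlap $y$. Let $\kappa$ be the weight of the plain classes. Let $p_i$ and $q_j$ be the weights of $su_i$ and $tw_j$ in them, with totals $p$ and $q$. Put $c=k-e-a$ and $d=k-e'-b$. Then
$$0\le\kappa-k+e+e'\le\nu,\qquad p\ge\kappa-c,\qquad q\ge\kappa-d,\tag{2}$$
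$$0\le p_i\le\bar a_i:=\min\{a_i,\kappa-m_{i\cdot}\},\qquad0\le q_j\le\bar b_j:=\min\{b_j,\kappa-m_{\cdot j}\},\tag{3}$$
$$0\le y\le\min\{p,q\},\qquad p+q-y\le\min\{\kappa,2\kappa-m\},\tag{4}$$
$$p_i+q_j+m_{ij}\le\kappa+y.\tag{5}$$

Conversely, an integer solution gives a $k$-coloring with overlap $y$. By (2), it suffices to color the multigraph with multiplicities $p_i,q_j,m_{ij}$ using $\kappa$ colors and overlap $y$. Closing it at $y$ adds a vertex $r$ and edges $st,sr,tr$. The degrees are at most $\kappa$ by (3) and (4). An odd set not containing both $s$ and $t$ induces a bipartite multigraph. Edmonds' inequality for $\{s,t,r,u_i,w_j\}$ is (5), and for the other odd sets containing $s$ and $t$ it follows from (3) and (4). Theorem 3 gives the coloring.

We now eliminate $p_i$ and $q_j$. Conditions (3) and (5) imply
$$\bar a_i,\bar b_j\ge0,\qquad p\le\bar a_1+\bar a_2,\qquad q\le\bar b_1+\bar b_2,\qquad p+q-y\le\kappa-m_{ij}+\bar a_{3-i}+\bar b_{3-j}.\tag{6}$$
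Conversely, given integers satisfying (4) and (6), split $p$ and $q$ into integers subject to (3). By (3) and (4), any two left-hand sides of (5) sum to at most $2\kappa+y$. So if one of them is too large, the others are at most $\kappa-1$, and we may shift a unit away from its $p_i$ or $q_j$. If neither shift is allowed by (3), the inequality holds after all: by (3) if $p_i$ or $q_j$ is zero, and by (6) otherwise. So we reach a solution of (5).

It remains to round a solution of (2), (4) and (6). Expand the minima in (6). The inequalities in which $\kappa$ has coefficient three have a right-hand side $3\kappa-m-m_{3-i,3-j}\ge2\kappa-m$, and are redundant. Apart from (2) and $0\le y\le\min\{p,q\}$, we are left with

- integer lower bounds on $\kappa$;
- the bounds $p\le a$ and $q\le b$;
- upper bounds on $p$, $q$ and $p+q-y$ of the form $\lambda\kappa+\mu$, with $\lambda\in\{1,2\}$ and $\mu\in\mathbb Z$.

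We may therefore set $p=\max\{y,\kappa-c\}$ and $q=\max\{y,\kappa-d\}$. By symmetry assume $c\ge d$. While $\kappa<y+c$, raise $\kappa$ as far as (2) allows. During this, $p=y$, and $q=p+q-y$ grows at rate at most one. Also $q\le b$, because $\nu\le e$. So the solution stays feasible.

If $\kappa$ reaches its upper bound, it is an integer. The remaining conditions then confine $y$ to an interval with integer ends. Otherwise $y\le\kappa-c$, so $p=\kappa-c$ and $q=\kappa-d$. In this region every condition bounds $\kappa$, $y$ or $\kappa-y$ by an integer, and the system is totally unimodular. In both cases there are integer solutions with overlaps $\lfloor y\rfloor$ and $\lceil y\rceil$. □

## 6 The Goldberg–Seymour Bound

We can now put the pieces together.

*Proof of Theorem 2.* Let $k=\max\{\omega(G_w)+1,\lceil\chi_f(G_w)\rceil\}$ and apply Theorem 4 to $G$. If $G$ is a fuzzy circular interval graph, then so is $G_w$, and $\chi(G_w)=\lceil\chi_f(G_w)\rceil\le k$.

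Otherwise $G$ is a composition of strips. As $G$ is connected, every component of a strip meets an end, so the strips are rooted. Copying and deleting vertices turns this into a composition for $G_w$ with strips of the same kinds. These are rooted by Lemma 1.

A strip with one end $A$ is $k$-colorable. For kind 2 this follows from $\chi=\lceil\chi_f\rceil$. For kind 5 we have $\alpha(S-A)\le2$, and Theorem 7 applies with $K=A$. A strip with two ends is a spot, or is roundable by Lemma 3, 9 or 10. Theorem 5 now gives $\chi(G_w)\le k$. □
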